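# Convolutional Networks at High Image Resolution: Exact Minimax Rates for Defect Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Image-based quality monitoring relies on a network that estimates the log-odds that a product is defective. For Lipschitz log-odds, $N$ training images and $d$ pixels, Kang et al. (2026) state the rate $N^{-2/(2+d)}\log^{3/2}N$, with a constant that depends on $d$. We show that a convolutional network trained with the cross-entropy loss and a depth penalty attains $N^{-2/(2+m)}$, where $m\le d$ is the unknown doubling dimension of the images. There is no logarithmic factor, and the constant depends on neither $d$ nor $m$. The resolution enters only through an additive term $\mathrm{polylog}(Nd)/N$. Up to this term, the same estimator is minimax optimal within a fixed constant on every convex class of images. For $\alpha$-Hölder images, the exact rate is $\min\{d,\log N\}^{-\alpha}N^{-2/(2+d)}$, jointly in $N$ and $d$. We also reduce the cost of a mislabeling rate $\delta$ from $\delta$ to $\delta^2$.

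## 1. Introduction

### 1.1 Background and Motivation

The MODERN framework of Kang et al. (2026) feeds the output of a convolutional neural network (CNN) into a control chart. Its main guarantee, their Theorem 1, bounds the mean squared error of the estimated log-odds by $\mathcal O(N^{-2/(2+d)}\log^{3/2}N)$. Because this rate worsens with $d$, they infer that a better camera may harm monitoring.

Their benchmark images have $d=512^2$ pixels. At this resolution the bound says nothing for any realistic $N$. Since its constant depends on $d$, it also cannot be used to compare two resolutions. We therefore seek a guarantee that is sharp in $N$ and $d$ together and that reflects which images actually occur.

### 1.2 Literature Review on Convergence Rates

The minimax rate on the cube is $N^{-2/(2+d)}$ (Stone 1982). Most bounds for networks exceed it by a power of $\log N$, including those for CNNs (Oono and Suzuki 2019, Yang et al. 2024). For least squares over fully connected networks, Ou and Bölcskei (2024) remove the logarithm when $d=1$. Nagler (2026) removes it for every $d$ and every Hölder exponent, with constants that depend on $d$.

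A second line of work replaces $d$ by an intrinsic dimension (Nakada and Imaizumi 2020, Jiao et al. 2023, Chakraborty and Bartlett 2024). For a support of Minkowski dimension $\beta$, the best network rate we know is $(\log N/N)^{2/(2+\beta)}$, due to Nagler and Langer (2026). Their Proposition 3.2 shows that a function class must carry an extra logarithm in its entropy to approximate *uniformly* on all such supports. The constants in these papers depend on $d$. So does the constant of Liu et al. (2021) for residual CNNs on manifolds, which is linear in $d\log d$. Kohler et al. (2022) obtain CNN rates nearly free of $d$, but they assume that the target has a hierarchical max-pooling form.

We keep the plain Lipschitz assumption, and we remove both the logarithm and the dimension-dependent constant.

### 1.3 Results Overview and Contributions

*Theoretical Contribution.* Theorem 1 gives the rate $N^{-2/(2+m)}$ with a constant free of $d$ and $m$. For Lipschitz targets and fixed $d$, it also removes the logarithm from the Minkowski rate. Theorem 2 shows that the same estimator is minimax optimal on all convex image classes at once.

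*Methodological Contribution.* We construct a network that never stores where the images lie. It stores six bits for each occupied cell of a multiscale grid, and it may answer arbitrarily on other cells. This suffices for approximation in mean square, and so avoids the entropy barrier above.

Several ingredients are borrowed. Random projection of doubling sets follows Indyk and Naor (2007); we carry it out with shared convolutional weights. Coding by increments goes back to Kolmogorov and Tikhomirov (1959), and tabulating grid cells near projected points to Indyk and Motwani (1998). Storing values without their keys by linear algebra is due to Dietzfelbinger and Pagh (2008) and Porat (2009). We also use the stack encoding of Siegelmann and Sontag (1995) and bit extraction (Bartlett et al. 1998, Yarotsky 2018).

*Managerial Contribution.* Additional pixels are statistically costly only to the extent that they reveal additional variation among products.

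### 1.4 Organization of the Paper

Section 2 describes the model and the estimator. Section 3 states the results and their implications, and Section 4 concludes. All proofs are in the appendix.

## 2. Model Descriptions

### 2.1 Images and Labels

After rescaling intensities, an image is a point of $[0,1]^d$. We use the norm $\|x\|=(d^{-1}\sum_i x_i^2)^{1/2}$, which does not change when every pixel is subdivided equally.

We observe $N\ge2$ independent pairs $(X_i,y_i)$. Here $X_i$ has an unknown distribution $\nu$, and $y_i\mid X_i$ is Bernoulli with mean $\sigma(f^*(X_i))$, where $\sigma(z)=1/(1+e^{-z})$. Throughout,
$$|f^*(x)|\le M,\qquad |f^*(x)-f^*(x')|\le L\|x-x'\|,\tag{1}$$
with $M,L>0$. Every Lipschitz function on the cube satisfies (1) for some $M$ and $L$.

A set is *$r$-separated* if its pairwise distances exceed $r$. Let $\mathcal P(\mathcal M,r)$ be the largest size of an $r$-separated subset of $\mathcal M$. The *dimension* of $\mathcal M$ is the least integer $m\ge1$ with the following property: for $0<r\le R$, every ball of radius $R$ contains at most $(4R/r)^m$ points of any $r$-separated subset of $\mathcal M$. This is a version of the doubling dimension. It requires no smoothness, and a comparison of volumes gives $m\le d$.

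### 2.2 The Network Architecture and Hyperparameters

Put $\Lambda=\lceil\log_2(Nd)\rceil$, and let $w$ be a large absolute integer. Place the pixels in a $2^\ell\times2^\ell$ array padded with zeros, with $\ell\ge1$ minimal. The class $\mathscr F_{\mathcal D}$ consists of the following networks, with a ReLU after every convolution.

- **Stem.** There are $\ell$ layers with $2\times2$ kernels and stride 2, followed by $w\Lambda$ layers with $1\times1$ kernels. Each has $w\Lambda^2$ filters and parameters bounded by $2^{w\Lambda}$.
- **Trunk.** There are $\mathcal D$ layers with $1\times1$ kernels. Each has $w$ filters and parameters bounded by $w$.
- **Final layer.** A fully connected unit with parameters bounded by $w$ is clipped to $[-1,1]$ and multiplied by $M$.

### 2.3 The Training of the Network

All parameters are learned. Let $(\widehat{\mathcal D},\hat f)$ minimize
$$\frac1N\sum_{i=1}^N\Big\{\log\big(1+e^{f(X_i)}\big)-y_if(X_i)\Big\}+\lambda\frac{\mathcal D^2}{N}\tag{2}$$
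over $\mathcal D\ge1$ and $f\in\mathscr F_{\mathcal D}$, where $\lambda$ is a large constant depending only on $M$. A minimizer exists because the loss is bounded and each parameter set is compact. The estimator uses neither $L$ nor any knowledge of $\nu$. We write
$$\mathcal R=\mathbb E\|\hat f-f^*\|_{L^2(\nu)}^2 .$$

## 3. Asymptotic Properties

Below, $A$ is an absolute constant, and $C,c>0$ depend only on $M$ and $L$. The theorems hold for all $N\ge2$ and $d\ge1$.

### 3.1 Theoretical Results in Estimation

**Theorem 1.** *Let $\mathcal M\subset[0,1]^d$ be nonempty and compact.*

*(i) If $\mathcal M$ has dimension $m$, then for every $\nu$,*
$$\mathcal R\le C\Big\{N^{-2/(2+m)}+\int\operatorname{dist}(x,\mathcal M)^2\,d\nu+\frac{\Lambda^A}{N}\Big\}.$$
*Moreover, $\mathcal R\le CN^{-2/(2+d)}$ for every $\nu$.*

*(ii) Suppose $\nu(\mathcal M)=1$ and $\mathcal P(\mathcal M,r)\le ar^{-\beta}$ for $0<r\le1$, where $\beta>0$. Then*
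$$\mathcal R\le C'\min\{d,\log N\}^3N^{-2/(2+\beta)}+C\Lambda^A/N,$$
*where $C'$ depends only on $M,L,a,\beta$. For fixed $d$, this is $\mathcal O(N^{-2/(2+\beta)})$.*

Next, let $\mathcal X\subset[0,1]^d$ be a nonempty compact class of possible images. Let $\mathcal R_N^*(\mathcal X)$ be the minimax risk over all $\nu$ supported on $\mathcal X$ and all $f^*$ satisfying (1). The competing estimators may know $\mathcal X$. Define
$$\psi_N(\mathcal X)=\inf_{\varepsilon>0}\big\{\varepsilon^2+\mathcal P(\mathcal X,\varepsilon)/N\big\}.$$

**Theorem 2.** *We have $\mathcal R_N^*(\mathcal X)\ge c\,\psi_N(\mathcal X)$. If $\nu(\mathcal X)=1$, the estimator (2) satisfies:*

*(i) $\mathcal R\le C\{\psi_N(\mathcal X)+\Lambda^A/N\}$ when $\mathcal X$ is convex;*

*(ii) $\mathcal R\le C\{\psi_N(\mathcal X)\log^3N+\Lambda^A/N\}$ for every $\mathcal X$.*

For an example, take $d=n^2$ and $0<\alpha\le1$. Let $\mathcal X_\alpha$ be the set of $n\times n$ images with $|x_p-x_q|\le(\|p-q\|_\infty/n)^\alpha$ for all pixels $p,q$.

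**Corollary 1.** *If $\log d\le N^{1/(4A)}$, then $\mathcal R^*_N(\mathcal X_\alpha)$ and the worst-case risk of (2) on $\mathcal X_\alpha$ both lie between $c$ and $C$ times*
$$\min\{d,\log N\}^{-\alpha}\,N^{-2/(2+d)}.$$

**Theoretical implications.** The setting of Kang et al. (2026) is the single convex class $\mathcal X=[0,1]^d$. Theorem 2(i) covers every convex class, including bounds on smoothness or total variation, with one estimator and one constant. Its lower bound is the classical one; the new content is that a trained CNN matches it. In Theorem 1(i), the term $\Lambda^A/N$ is absorbed for all resolutions up to $\exp(N^{1/(4A)})$.

**Practical implications - part 1.** If a camera upgrade leaves the dimension of the images unchanged, the leading term of Theorem 1(i) is unchanged too. Hölder images have no finite limiting dimension. Even for them, Corollary 1 shows that the rate stops deteriorating once $d$ reaches $\log N$.

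### 3.2 Theoretical Results under Mislabeling

**Theorem 3.** *Suppose that each training label is flipped independently with an unknown probability $\delta(X_i)$. Then the upper bounds of Theorems 1 and 2 hold with the additional term $C\int\delta^2\,d\nu$.*

**Practical implications - part 2.** For a constant flipping rate, Theorem 3 of Kang et al. (2026) has the additional term $\mathcal O(\delta)$. With $\delta^2$ in its place, the rate $N^{-2/(2+m)}$ survives mislabeling of order $N^{-1/(2+m)}$.

## 4. Concluding Remarks and Possible Generalizations

Cross-entropy training of a CNN can be minimax optimal with constants that do not depend on the image resolution. The result has limits. It concerns global minimizers over the architecture of Section 2.2, rather than gradient descent on a particular Inception-ResNet. The exponent $A$ is large and has not been optimized. We treat only Lipschitz targets, whereas Nagler (2026) and Nagler and Langer (2026) allow any Hölder exponent. Finally, we do not know whether a logarithmic factor is needed in Theorem 2(ii).

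## Appendix: Proofs of Theorems 1, 2 and 3

The symbols $C_0$, $c_0$ and $\mathcal O(\cdot)$ involve only absolute constants, which may change from line to line. We allow label flips throughout, and $\delta\equiv0$ is the clean case. Since $\mathcal R\le4M^2$, a claimed bound is trivial when its right side is at least a fixed positive multiple of $C$.

**Lemma 1.** *For every $\mathcal D\ge 1$ and $g\in\mathscr F_{\mathcal D}$,*
$$\mathcal R\le C\Big\{\|g-f^*\|_{L^2(\nu)}^2+\frac{\mathcal D^2+\Lambda^{10}}N+\int\delta^2d\nu\Big\}.$$

*Proof.* This is the standard complexity-penalty argument. The network has $\mathcal O(\Lambda^5+\mathcal D)$ parameters. For layer $l$, let $\gamma_l$ be its parameter bound times one plus its fan-in. By induction over layers, changing every parameter by at most $\eta$ changes the output by at most $M\eta\prod_l\gamma_l$ times the number of layers. Since $\sum_l\log\gamma_l=\mathcal O(\Lambda^2+\mathcal D)$, the class $\mathscr F_{\mathcal D}$ has a uniform $1/N$-net of size $n_{\mathcal D}$ with
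$$\log n_{\mathcal D}\le C(\Lambda^5+\mathcal D)(\Lambda^2+\mathcal D)\le C(\mathcal D^2+\Lambda^{10}).$$

The observed label has conditional mean $(1-\delta)\sigma(f^*)+\delta\sigma(-f^*)$. Its log-odds $\tilde f$ therefore satisfies $|\tilde f|\le M$ and $|\tilde f-f^*|\le C\delta$.

Let $\Delta_f$ be the loss of $f$ minus the loss of $\tilde f$ on one observation. Write $\mathcal E(f)$ and $\widehat{\mathcal E}(f)$ for its population and sample means. The loss is 1-Lipschitz, so $|\Delta_f|\le|f-\tilde f|\le2M$. Taylor's formula gives
$$c\|f-\tilde f\|_{L^2(\nu)}^2\le\mathcal E(f)\le\tfrac18\|f-\tilde f\|_{L^2(\nu)}^2.\tag{3}$$
Hence $\mathbb E\Delta_f^2\le C\mathcal E(f)$. By Bernstein's inequality, $\mathcal E(f)\le2\widehat{\mathcal E}(f)+Cu/N$ with probability at least $1-e^{-u}$.

Apply this on each net with $u=\log n_{\mathcal D}+\mathcal D+v$, and take a union bound. For $\lambda$ large enough, the variable
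$$Z=\sup_{\mathcal D\ge1,\ f\in\mathscr F_{\mathcal D}}\Big\{\mathcal E(f)-2\widehat{\mathcal E}(f)-\lambda\frac{\mathcal D^2+\Lambda^{10}}N\Big\}$$
satisfies $\Pr(Z>Cv/N)\le e^{-v}$ for all $v>0$. Thus $\mathbb EZ\le C/N$. By (2),
$$\mathcal E(\hat f)\le2\big\{\widehat{\mathcal E}(g)+\lambda\mathcal D^2/N\big\}+\lambda\Lambda^{10}/N+Z.$$
Take expectations and use (3). ∎

Now fix a set $\mathcal C\subset[0,1]^d$ with $1\le|\mathcal C|\le N$. Its dimension $m$ is at most $\Lambda$. Put $k=24m$, and give $\mathbb R^k$ the norm $|z|=(k^{-1}\sum_a z_a^2)^{1/2}$.

Define a random linear map $\Pi:\mathbb R^d\to\mathbb R^k$ as follows. Apply $\ell$ linear $2\times2$ convolutions with stride 2 and $k\ell$ filters. Then apply a $1\times1$ convolution with $k$ filters, and multiply by $\sqrt{k/d}$. All kernel entries are independent, with distribution $\mathcal N(0,1/W)$ in a layer with $W$ filters.

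**Lemma 2.** *For $u\neq0$, both $\mathbb E(|\Pi u|/\|u\|)^k$ and $\mathbb E(\|u\|/|\Pi u|)^{k/2}$ are at most $e^{k/2}$.*

*Proof.* Condition on the input of a layer with $W\ge k$ filters. The layer applies one Gaussian matrix $G$ to disjoint patches $v_a$. It multiplies the squared Euclidean norm by $\sum_a\|Gv_a\|_2^2/\sum_a\|v_a\|_2^2$. This ratio is a convex combination of variables, each distributed as $Y=\chi_W^2/W$.

By Jensen's inequality, which needs no independence between patches, its moments of orders $k/2$ and $-k/4$ are at most
$$\mathbb EY^{k/2}=\prod_{i=0}^{k/2-1}\Big(1+\frac{2i}W\Big),\qquad \mathbb EY^{-k/4}=\prod_{i=1}^{k/4}\Big(1-\frac{2i}W\Big)^{-1}.$$
Both products are at most $e^{k^2/(4W)}$. Multiply over the layers and use $\sum1/W=2/k$. ∎

**Lemma 3.** *Fix $x\in[0,1]^d$ and $h>0$. There are random variables $\Gamma,U\ge1$, depending on $\Pi$, with $\mathbb E\Gamma^k\le C_0^k$ and $\mathbb EU^4\le C_0$, such that every $c\in\mathcal C$ satisfies:*

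*(a) $|\Pi(c-x)|\le7\Gamma h$ if $\|c-x\|\le 2h$;*

*(b) $\|c-x\|\le Uh\max\{1,|\Pi(c-x)|/h\}^{3/2}$.*

*Proof.* Let $\mathcal A\subset\mathcal C$ lie within distance $2R$ of $x$. For $i\ge0$, take a maximal $2^{-i}R$-separated subset of $\mathcal A$. It has at most $2^{(i+3)m}$ points. For $c\in\mathcal A$, let $c_i$ be a nearest one, so that $c_i=c$ for large $i$.

Let $S_i$ contain the nonzero vectors $c_i-x$ and $c_{i+1}-c_i$, as $c$ ranges over $\mathcal A$. Then $|S_i|\le2^{(2i+8)m}$. Let $\Gamma\ge1$ be the least number such that
$$\big(2^{i/8}\Gamma\big)^{-2}\|u\|\le|\Pi u|\le2^{i/8}\Gamma\|u\|\qquad(i\ge0,\ u\in S_i).$$
By Lemma 2,
$$\mathbb E\Gamma^k\le1+\sum_{i\ge0}2^{-3im}\,2^{(2i+8)m}\cdot2e^{k/2}\le C_0^k.$$
Summing along the chain gives
$$|\Pi(c-c_i)|\le\sum_{j\ge i}2^{j/4}\Gamma\cdot2^{1-j}R\le5\Gamma\,2^{-3i/4}R.$$
With $i=0$ and $R=h$, this proves (a).

Suppose also that every point of $\mathcal A$ is farther than $R$ from $x$. Then
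$$|\Pi(c-x)|\ge2^{-i/4}R\big(\Gamma^{-2}-5\Gamma2^{-i/2}\big).$$
Choose $i$ with $10\Gamma^3\le2^{i/2}\le16\Gamma^3$. This gives $\|c-x\|\le16\Gamma^{7/2}|\Pi(c-x)|$.

Apply this to each annulus $2^jh<\|c-x\|\le2^{j+1}h$, $j\ge0$, and call the resulting factor $G_j=16\Gamma_j^{7/2}$. On that annulus,
$$\frac{\|c-x\|}h\le2^{-j/2}\Big(\frac{\|c-x\|}h\Big)^{3/2}\le2^{-j/2}G_j^{3/2}\Big(\frac{|\Pi(c-x)|}h\Big)^{3/2}.$$
So (b) holds with $U=1+\sum_j2^{-j/2}G_j^{3/2}$. Since $k\ge21$, we have $\mathbb EG_j^6\le C_0$. Minkowski's inequality then gives $\mathbb EU^4\le C_0$. ∎

A *word of level $j$* is a bit string of length $kj$. Its *prefixes* are its initial words of levels $0,\dots,j$. A *labeled tree* $T$ is a nonempty set of words of levels at most $J$, closed under prefixes, in which each nonempty word carries two integers $0\le a\le b\le8$.

Set $I(\emptyset)=[-M,M]$. If the parent of $v$ has interval $[p,p+8q]$, set $I(v)=[p+aq,p+bq]$. For a bit string $y$, write $\langle y\rangle=\sum_iy_i4^{-i}$.

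**Lemma 4.** *Let $T$ have $\tau$ words, and let $J\ge1$. There is a trunk of depth $\mathcal O(\sqrt\tau+(kJ)^{C_0})$, with a final layer, that has the following property. For every word $y$ of level $J$, its output on $\langle y\rangle$ lies in $I(v)$ for every prefix $v\in T$ of $y$.*

*Proof.* **Step 1: programs.** Consider a program with a bounded number of real registers. Each instruction replaces one register by an affine function of the registers, or by the positive part of one, with coefficients bounded by 8. If each register is stored as its positive and negative parts, one trunk layer executes one instruction.

For $u=\langle y\rangle$, the first bit is $y_1=(8u-1)_+-(8u-2)_+$, and the remaining string has code $4u-y_1$. A bit $b$ is prepended by $u\mapsto(u+b)/4$. The $i$-th bit can therefore be read in $\mathcal O(i)$ instructions, working on a copy. The NAND of bits $b,b'$ is $1-(b+b'-1)_+$. By prepending each gate value to the string, we simulate a Boolean circuit with $G$ inputs and gates in $\mathcal O(G^2)$ instructions.

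**Step 2: tables.** We claim that one record can be read from a fixed table of $n$ records of $\rho$ bits in $\mathcal O(\sqrt{n\rho}+\rho)$ instructions, plus the cost of reading the address bits.

Let $e\ge0$ be the least integer with $2^e\ge\sqrt{n/\rho}$. Concatenate the records, $2^e$ at a time, into at most $\sqrt{n\rho}+1$ strings $B_0,B_1,\dots$. By Horner's rule, convert the high address bits to an integer $p$ and the low $e$ bits to an integer $q$.

Start from $u=0$, and for $i=0,1,\dots$ execute
$$u\leftarrow u+(\langle B_i\rangle-|p|)_+,\qquad p\leftarrow p-1.$$
As $0\le\langle B_i\rangle<1$, this leaves the code of the addressed string in $u$.

Next start from $u'=0$ and repeat the following $2^e$ times: add $(u-|q|)_+$ to $u'$, delete $\rho$ bits from $u$, and decrease $q$ by one. The first $\rho$ bits of $u'$ are the record. Since $2^e\rho\le2\sqrt{n\rho}+\rho$, the claim follows.

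**Step 3: groups.** The *key* of a word is the word padded with zeros to length $kJ$, followed by its level in binary. Keys have $\kappa\le2kJ$ bits. Their numerical order is the lexicographic order of words, with prefixes first.

Put $s=\kappa^3$. Sort $T$ and cut it into consecutive groups of $s$ words, the last possibly shorter. Enlarge each group by the prefixes of its first word. An enlarged group has at most $2s$ words.

Given $y$, select the last group whose original first word $v_0$ satisfies $v_0\le y$. Every prefix $v\in T$ of $y$ lies in this enlarged group. Indeed, if $v\ge v_0$, then $v$ belongs to the original group. If $v<v_0\le y$, then $v$ is a prefix of $v_0$, because the extensions of $v$ form an interval in the order.

**Step 4: labels without keys.** Regard keys as elements of the field with $2^{3s}$ elements, identified with $\mathbb F_2^{3s}$. Let $\varphi$ be a uniformly random polynomial of degree less than $2s$. Its values on an enlarged group are independent and uniform. They are linearly dependent over $\mathbb F_2$ with probability less than $2^{2s}2^{-3s}=2^{-s}$. There are at most $2^\kappa\le2^s$ groups, so some fixed $\varphi$ gives linearly independent values on every group.

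A label has 45 possible values and is coded by six bits. For each group, linear independence provides six vectors in $\mathbb F_2^{3s}$ whose inner products with $\varphi(v)$ give the label of every nonempty $v$ in the enlarged group. These $18s$ bits form the record of the group.

**Step 5: decoding.** We keep one table of first keys and one table of group records. Pad both to a power of two $n\le2\lceil\tau/s\rceil$ by repeating the last entry. Binary search finds the group of $y$ with at most $\kappa$ reads of the first table. One read of the second table gives its record. By Step 2, these reads cost
$$\mathcal O\big(\kappa(\sqrt{n\kappa}+\kappa)+\sqrt{ns}+s\big)=\mathcal O(\sqrt\tau+s).$$

Evaluate the six inner products for each nonempty prefix of $y$, and read unused bit patterns as $(0,8)$. This produces $J$ nested intervals. They equal $I(v)$ for as long as the prefixes $v$ remain in $T$. So the left endpoint of the last interval lies in all the required intervals.

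That endpoint is $M(2\zeta-1)$, where $\zeta\in[0,1]$ is a multiple of $8^{-J}$. The comparisons, the evaluations of $\varphi$, and the binary digits of $\zeta$ are computed by circuits of size polynomial in $kJ$. The total number of bits read from the tables is also polynomial in $kJ$. By Step 1, all remaining work therefore costs $\mathcal O((kJ)^{C_0})$. Horner's rule finally converts the digits to $2\zeta-1$. ∎

Define
$$H(\mathcal C,\varepsilon)=1+\sum_{j\ge0}\big[\mathcal P(\mathcal C,2^j\varepsilon)-1\big].$$

**Proposition 1.** *For every $\mathcal C$ as above, $\varepsilon\ge1/N$ and $t\ge1$,*
$$\mathcal R\le C\Big\{t^3\Big(\varepsilon^2+\int\operatorname{dist}(x,\mathcal C)^2d\nu\Big)+\frac{e^{Am/t}H(\mathcal C,\varepsilon)+\Lambda^A}{N}+\int\delta^2d\nu\Big\}.$$

*Proof.* Put $\theta=t^{3/2}$. We may assume $\theta\varepsilon\le1$. Let $J$ be the least integer with $2^J\theta\varepsilon\ge80\sqrt{kd}$, and put $h_j=2^{J-j}\theta\varepsilon$. Then $1\le J=\mathcal O(\Lambda)$.

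Draw $\xi$ uniformly from $[h_0/4,3h_0/4]^k$, independently of $\Pi$, and set $z(x)=\Pi x+\xi$.

**Step 1: the stem.** Lemma 2, applied to the standard basis vectors $e_i$, gives
$$\mathbb E\sup_{x\in[0,1]^d}\|\Pi x\|_\infty\le\sqrt k\sum_{i=1}^d\mathbb E|\Pi e_i|\le2\sqrt{kd}.$$
Let $\Omega$ be the event that this supremum is below $h_0/4$ and that all $\mathcal O(\Lambda^5)$ kernel entries are at most $C_0\Lambda^3$ in absolute value. By Markov's inequality, $\Pr(\Omega)\ge0.8$. On $\Omega$, every $z(x)$ lies in $[0,h_0)^k$.

Identify the dyadic subcubes of $[0,h_0)^k$ of side $h_j$ with the words of level $j$. Let $Q_j(x)$ be the one containing $z(x)$.

On $\Omega$, the stem computes $z(x)/h_0$ by carrying positive and negative parts. For each coordinate $u$ it then repeats $J$ times
$$b=\Big(\frac{u-1/2}\eta+1\Big)_+-\Big(\frac{u-1/2}\eta\Big)_+,\qquad u\leftarrow2u-b,$$
where $\eta=1/(2kJN)$. It adds up the bits with weights $4^{-i}$. This needs $\mathcal O(\Lambda)$ layers, $\mathcal O(\Lambda^2)$ filters and parameters of size $2^{\mathcal O(\Lambda)}$, so it fits the stem when $w$ is large.

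The result is $\langle Q_J(x)\rangle$ unless one of the $kJ$ exact iterates lies in $(1/2-\eta,1/2)$. Given $\Pi$, each iterate has density at most 2. So for each $x$, this failure has probability at most $1/N$.

**Step 2: the tree.** For a cube $Q$ of level $1\le j\le J$, let $\mathcal C(Q)$ be the set of $c\in\mathcal C$ for which $z(c)$ is within $|\cdot|$-distance $h_j/\theta$ of $Q$. These sets shrink from parent to child. Let $T$ consist of the root and all $Q$ with $\mathcal C(Q)\ne\emptyset$.

Working down the tree, choose each label so that $I(Q)$ is as short as possible while containing $f^*(\mathcal C(Q))$. If $Q'$ is the parent of $Q$, then
$$\operatorname{length}I(Q)\le L\operatorname{diam}\mathcal C(Q)+\tfrac14\operatorname{length}I(Q').\tag{4}$$
Let $g$ be the stem followed by the network of Lemma 4.

**Step 3: the size of the tree.** Fix $j\ge1$, and take a maximal $(h_j/\theta)$-separated subset of $\mathcal C$. It has at most $\mathcal P(\mathcal C,2^{J-j}\varepsilon)$ points. Apply Lemma 3(a) at each such point $c$, with $h=h_j/\theta$. The closure of every level-$j$ cube of $T$ then meets one of the $|\cdot|$-balls with center $z(c)$ and radius $8\Gamma_ch_j/\theta$.

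The shift $\xi$ is uniform modulo $h_j$. Given $\Pi$, the expected number of grid cubes meeting such a ball is therefore the volume of $[0,1]^k$ enlarged by the Euclidean radius $8\Gamma_c\sqrt k/\theta$. Splitting this set according to the nearest face of the cube shows that its volume is
$$\sum_{i=0}^k\binom ki\,\omega_i\Big(\frac{8\Gamma_c\sqrt k}{\theta}\Big)^i,$$
where $\omega_i$ is the volume of the Euclidean unit ball in $\mathbb R^i$.

For $1\le i\le k$, we have $\binom ki\le(ek/i)^i$, $\omega_i\le(2\pi e/i)^{i/2}$ and $\mathbb E\Gamma_c^i\le C_0^i$. Hence the expected volume is at most
$$1+\sum_{i\ge1}\Big(\frac{C_0k}{ti}\Big)^{3i/2}\le\Big(\sum_{i\ge0}\frac{(C_0k/t)^i}{i!}\Big)^{3/2}=e^{\mathcal O(m/t)}.$$
Summing over $j$ gives
$$\mathbb E|T|\le e^{C_0m/t}\big(H(\mathcal C,\varepsilon)+J\big)\le2e^{2C_0m/t}H(\mathcal C,\varepsilon)+J^2.\tag{5}$$

**Step 4: the error.** Fix $x$ and work on $\Omega$. Let $c\in\mathcal C$ be nearest to $x$, and put
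$$r=\varepsilon+\|x-c\|,\qquad V=\max\{1,|\Pi(x-c)|/r\}.$$
Let $j_*$ be the largest $j\in\{1,\dots,J\}$ with $h_j\ge\theta Vr$, or $0$ if there is none. Since $h_J=\theta\varepsilon$, we have $h_{j_*}\le2\theta Vr$ in every case.

For $1\le j\le j_*$, the point $c$ belongs to $\mathcal C(Q_j(x))$. Unless the stem fails, both $g(x)$ and $f^*(c)$ therefore lie in $I(Q_{j_*}(x))$.

Every $c'\in\mathcal C(Q_j(x))$ satisfies $|\Pi(c'-x)|\le2h_j\le4\theta Vr\,2^{j_*-j}$. Lemma 3(b), with $h=\theta r$, gives
$$\|c'-x\|\le U\theta r\,\big(4V2^{j_*-j}\big)^{3/2}.$$
Iterate (4), and use $4^{-j_*}\le h_{j_*}$:
$$\operatorname{length}I(Q_{j_*}(x))\le2M4^{-j_*}+2LU\theta r\sum_{i\ge0}4^{-i}(4V2^i)^{3/2}\le C\,UV^{3/2}\theta r.$$
By Lemmas 2 and 3, $\mathbb E[U^2V^3]\le(\mathbb EU^4\,\mathbb EV^6)^{1/2}\le C_0$.

On $\Omega$, the squared error $|g(x)-f^*(x)|^2$ is at most
$$e(x)=\big(\operatorname{length}I(Q_{j_*}(x))+Lr\big)^2+4M^2\,\mathbf 1\{\text{the stem fails at }x\}.$$
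Fubini's theorem now yields
$$\mathbb E\Big[\mathbf 1_\Omega\int e\,d\nu\Big]\le Ct^3\Big(\varepsilon^2+\int\operatorname{dist}(x,\mathcal C)^2d\nu\Big)+\frac CN.\tag{6}$$

By Markov's inequality, some outcome in $\Omega$ makes both $|T|$ and $\int e\,d\nu$ at most four times the bounds in (5) and (6). For this outcome, $g\in\mathscr F_{\mathcal D}$ with $\mathcal D^2=\mathcal O(|T|+\Lambda^{C_0})$. Lemma 1 completes the proof for a large enough $A$. ∎

### Proof of Theorem 1

Let $\mathcal C$ be a maximal $\varepsilon$-separated subset of $\mathcal M$. Its dimension is at most that of $\mathcal M$, and $\operatorname{dist}(x,\mathcal C)\le\operatorname{dist}(x,\mathcal M)+\varepsilon$.

(i) Take $t=1$ and $\varepsilon=4e^AN^{-1/(2+m)}$. We may assume $\varepsilon\le1$. We have $\mathcal P(\mathcal M,r)\le(4/r)^m$ for $r\le1$, and $\mathcal P(\mathcal M,r)=1$ for $r\ge1$. Therefore $|\mathcal C|\le N$ and
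$$e^{Am}H(\mathcal C,\varepsilon)\le3(4e^A/\varepsilon)^m=3N^{m/(2+m)}.$$
Proposition 1 gives the first bound.

The second bound is trivial if $d>\log N$, since then $N^{-2/(2+d)}\ge e^{-2}$. Otherwise take $\mathcal M=[0,1]^d$ and note that $\Lambda^A/N\le C_0N^{-2/3}$.

(ii) Take $\varepsilon=N^{-1/(2+\beta)}$. If $a\varepsilon^{-\beta}>N$, then $N^{-2/(2+\beta)}>1/a$ and the bound is trivial. Otherwise $|\mathcal C|\le N$, so $\mathcal C$ has dimension $\mathcal O(\min\{d,\log N\})$. Let $t$ equal this dimension, and apply Proposition 1 with $H(\mathcal C,\varepsilon)\le1+a\varepsilon^{-\beta}/(1-2^{-\beta})$. ∎

### Proof of Theorem 2

Write $\psi=\psi_N(\mathcal X)\in[1/N,2]$ and $\mathcal P(r)=\mathcal P(\mathcal X,r)$.

**Lower bound.** We use Assouad's argument. Put $r^2=\psi/2$. By the definition of $\psi$, $K=\mathcal P(r)\ge Nr^2$. Let $\nu$ be uniform on $r$-separated points $x_1,\dots,x_K$ of $\mathcal X$. With $a=\min\{1,L,M\}$, the functions
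$$f_\omega(x)=a\max_i\omega_i\big(r/2-\|x-x_i\|\big)_+,\qquad\omega\in\{0,1\}^K,$$
satisfy (1).

Changing one $\omega_i$ changes the law of the sample by at most $(N/K)(ar/2)^2/8\le1/32$ in Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance is at most $1/8$. Under the uniform prior, any estimator therefore errs at $x_i$ by at least $ar/4$ with probability at least $7/16$. Its risk is at least $c\psi$.

**Upper bounds.** We may assume $\psi\le1/2$. Put $\varepsilon_0^2=2\psi$. Since $\mathcal P$ is nonincreasing, $\mathcal P(\varepsilon_0)\le2N\psi\le N$.

For (ii), let $\mathcal C$ be a maximal $\varepsilon_0$-separated subset of $\mathcal X$. Its dimension is $m=\mathcal O(\log N)$, and $H(\mathcal C,\varepsilon_0)=\mathcal O(N\psi\log N)$. Apply Proposition 1 with $t=m$.

For (i), let $\mathcal L(r)$ be the largest size of an $r$-separated subset of $\mathcal X$ with diameter at most $4r$. Shrinking such a set toward one of its points shows that $\mathcal L$ is nonincreasing, a familiar property of convex sets (e.g., Neykov 2023).

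Let $E_1,E_2\subset\mathcal X$ be $r$-separated, with $\operatorname{diam}E_2\le4r$. The points $(5x_1+x_2)/6$, with $x_1\in E_1$ and $x_2\in E_2$, lie in $\mathcal X$. Those arising from distinct pairs are more than $r/6$ apart. Hence
$$\mathcal P(r/6)\ge\mathcal P(r)\,\mathcal L(r).\tag{7}$$

Put $q=\lceil A/\log2\rceil$, $\varepsilon=6^q\varepsilon_0$ and $\mathcal L=\mathcal L(\varepsilon)$. Let $\mathcal C$ be a maximal $\varepsilon$-separated subset of $\mathcal X$.

Every subset of $\mathcal C$ with diameter at most $\Delta$ splits into at most $\mathcal L$ sets of diameter at most $\Delta/2$. For $\Delta\ge4\varepsilon$, use the balls of radius $\Delta/4$ around a maximal $(\Delta/4)$-separated subset. For $\Delta<4\varepsilon$, use singletons. Applying this $\lceil\log_2(2R/r)\rceil$ times shows that $\mathcal C$ has dimension $m\le1+\log_2\mathcal L$. By (7),
$$e^{Am}\mathcal P(\varepsilon)\le e^A\mathcal L^q\,\mathcal P(\varepsilon)\le e^A\mathcal P(\varepsilon_0).$$

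By convexity, $\mathcal P(r)\ge2$ implies $\mathcal L(r)\ge2$. So (7) also gives $\mathcal P(8r)-1\le(\mathcal P(r)-1)/2$ for all $r$, and therefore $H(\mathcal C,\varepsilon)\le6\mathcal P(\varepsilon)$. Thus $e^{Am}H(\mathcal C,\varepsilon)\le12e^AN\psi$. Proposition 1 with $t=1$ proves (i). ∎

### Proof of Corollary 1

The class $\mathcal X_\alpha$ is convex. The stated rate is at least $c_0N^{-2/3}/\log N$, so it dominates $\Lambda^A/N=\mathcal O(N^{-3/4})$. By Theorem 2, it remains to evaluate $\psi=\psi_N(\mathcal X_\alpha)$. We use packing arguments in the style of Kolmogorov and Tikhomirov (1959). Let $1\le v\le n$ be an integer.

**Lower bound.** Take $v^2$ disjoint square blocks $B_i$ of side $\lfloor n/v\rfloor$, and set
$$\phi_i(p)=\big(\operatorname{dist}_\infty(p,\mathbb Z^2\setminus B_i)/n\big)^\alpha.$$
These images have disjoint supports, and $\|\phi_i\|\ge c_0v^{-1-\alpha}$. For $a_i\in[0,1]$, the image $\sum_ia_i\phi_i=\max_ia_i\phi_i$ belongs to $\mathcal X_\alpha$. Comparing volumes in the cube of coefficients gives
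$$\mathcal P(\mathcal X_\alpha,r)\ge(c_0v^{-\alpha}/r)^{v^2},$$
with $c_0\le1$.

At $r=c_0v^{-\alpha}N^{-1/(2+v^2)}$, the right side is at least $Nr^2$. Hence $\psi\ge r^2$. The choice $v=\min\{n,\lceil\sqrt{\log N}\rceil\}$ gives the claim.

**Upper bound.** Let $0<\eta\le1$, and round each pixel down to a multiple of $\eta n^{-\alpha}$. Follow a path of adjacent pixels through the image. The first pixel has $\mathcal O(n/\eta)$ possible rounded values, and each later pixel has $\mathcal O(1/\eta)$ given its predecessor. The same count can be made with mesh $v^{-\alpha}$ and one pixel from each cell of a balanced $v\times v$ partition. For an absolute $C_1\ge2$, we obtain
$$\mathcal P(\mathcal X_\alpha,\eta n^{-\alpha})\le(C_1/\eta)^d,\qquad\mathcal P(\mathcal X_\alpha,5v^{-\alpha})\le C_1^{v^2}.$$

Take $\eta=2C_1N^{-1/(2+d)}$. If $\eta\le1$, the first bound and $2^{-d}\le d^{-\alpha}$ give $\psi=\mathcal O(d^{-\alpha}N^{-2/(2+d)})$.

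Otherwise, $N^{-2/(2+d)}\ge c_0$ and $d\ge c_0\log N$. We can then choose $v\le n$ of order $\sqrt{\log N}$ with $C_1^{v^2}\le C_1\sqrt N$. The second bound gives $\psi=\mathcal O((\log N)^{-\alpha})$. ∎

### Proof of Theorem 3

Every upper bound in Theorems 1 and 2 was deduced from Proposition 1 or from $\mathcal R\le4M^2$. Both hold under label flips, and the flips contribute only the term $C\int\delta^2d\nu$. ∎
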